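# Control Weights That Give Unique Optimal Controls for Fully Actuated, Amplitude-Dispersed Ensembles on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for fixed-endpoint control of bilinear ensembles aim at a control satisfying first-order conditions, and one would like this control to be the unique global optimum. We determine exactly when this can be guaranteed in the minimum-energy problem for a driftless, fully actuated ensemble on a compact connected Lie group, with a control amplitude that varies over an interval. The answer is an explicit linear condition on the inverse of the weight matrix. For simple groups of rank at least two, such as $SU(3)$, it holds only for multiples of the invariant metric. For every weight that violates the condition, we construct targets with arbitrarily many globally optimal controls, targets with arbitrarily many nonglobal local minimizers, and Pontryagin extremals that are not optimal. Under the condition, none of these occurs. The constructions rest on a high-frequency limit in which the constrained problem becomes the action of a driven pendulum.

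## 1. Introduction

In magnetic resonance and quantum control, one field acts on many copies of a system, and each copy feels it with a different strength. Designing such a field with least energy is a fixed-endpoint problem for a bilinear ensemble. The problem is nonconvex and is solved in practice by local methods, so it matters whether a stationary control is the best one.

Wang and Li [1] approached such problems through a sequence of linear ensemble problems, building on [2, 3]. They state that the iterates converge to a unique fixed point under controllability conditions on every iterate, and their argument takes the control weight $R$ sufficiently large. For a single system, they also give regularity conditions intended to make the limit the unique global optimum. Later schemes treat free endpoints [4] or use projections [5] or quadratic programs [6]. Approximate controllability on Lie groups is studied in [7], and obstructions to exact controllability in [8]. To our knowledge, none of these works decides when the exact ensemble problem has a single solution.

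In this paper, we ask how far uniqueness and global optimality extend when the assumptions on the iterates are removed. We answer this for ensembles of the form
$$\frac{d}{dt}X(t,\beta)=\beta\Big(\sum_{i=1}^m u_i(t)B_i\Big)X(t,\beta),\qquad \beta\in K,$$
where $K$ is an interval and the $B_i$ span the Lie algebra of a compact group. For one system, nonuniqueness is familiar: a half-turn can be made in either direction. A continuum of systems removes this effect, and a constant control is optimal on every horizon. We show that a different mechanism survives, governed by the shape of $R$ and independent of its size, and we classify the weights for which it occurs.

The main contribution is the construction of counterexamples for every weight outside an explicit family. The positive direction adapts existing ideas. These are the recovery of length from hyperbolic developments [9, 10, 12] (see also [11]), the factorization of inner matrix functions [13], and rescaled limits of symmetric spaces [14]. In the constructions, Lemma 4.2 uses a form of the $N$-wave equations [15], and Lemma 5.1 is a relative of the Morse lemma of [16]. Local minimizers are transferred from the limit problem as in [17].

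Section 2 states the classification, and Section 3 proves the positive direction. Section 4 derives the pendulum limit, which Section 5 uses to construct the counterexamples. Section 6 gives explicit examples.

## 2. The Fixed-Endpoint Problem and the Main Result

Let $G\subset U(n)$ be a closed connected subgroup with Lie algebra $\mathfrak g$ and inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(U^*V)$. We write $U=\sum u_iB_i$, regard the weight $R$ as a positive definite operator on $\mathfrak g$, and put $|U|_R^2=\langle U,RU\rangle$. Let $K\subset\mathbb R$ be a compact interval of positive length. After rescaling time, the problem is
$$
\begin{aligned}
\min\quad & J(U)=\tfrac12\int_0^1|U(t)|_R^2\,dt,\qquad U\in L^2([0,1];\mathfrak g),\\
\text{s.t.}\quad & \dot X=\beta UX,\quad X(0,\beta)=I,\quad X(1,\beta)=X_f(\beta),\quad \beta\in K.
\end{aligned}\tag{P}
$$

The trajectory $X_U(t)=X_U(t,\cdot)$ is entire in $\beta$. Hence all feasible controls have the same endpoint for every complex $\beta$, and the same integral $\int_0^1U=X_f'(0)$. Solutions of linear differential equations converge uniformly when their coefficients converge weakly in $L^2$. Thus every reachable target has an optimal control, by which we always mean a global minimizer. By reparameterization, the minimum energy is half the square of the least length $\int|U|_R$.

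A *local minimizer* minimizes $J$ among the feasible controls in an $L^2$ neighborhood. An *extremal* is a control satisfying the normal form of the maximum principle,
$$RU(t)=\int_K\beta\,\mathrm{Ad}_{X_U(t,\beta)}\lambda(\beta)\,d\beta\qquad\text{for some }\lambda\in L^2(K;\mathfrak g).\tag{2.1}$$

Decompose $\mathfrak g=\mathfrak z\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_p$ into its center and simple ideals.

**Definition 2.1.** The weight $R$ is *balanced* if the form $\langle\cdot,R^{-1}\cdot\rangle$ makes $\mathfrak g_1,\dots,\mathfrak g_p$ mutually orthogonal and is a multiple of $\langle\cdot,\cdot\rangle$ on each $\mathfrak g_j$ not isomorphic to $\mathfrak{su}(2)$.

**Theorem 2.2.** *For Problem (P), the following are equivalent:*

1. *$R$ is balanced.*
2. *Every reachable target has exactly one optimal control.*
3. *For every target, every local minimizer is optimal.*
4. *Every extremal is optimal for the target it reaches.*

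*If $R$ is not balanced, then for each $N\ge1$ some target has at least $N+1$ optimal controls, and some target has at least $2^N$ local minimizers with distinct energies. These targets are reached by smooth controls.*

**Remark 1.** Every weight on $\mathfrak{so}(3)$ is balanced. On a simple algebra of rank at least two, only $R=cI$ is balanced, so every other weight fails, however close to $cI$. Multiplying $R$ by a large constant changes nothing.

## 3. Global Optimality for Balanced Weights

### 3.1. A metric on the targets

Let $\mathcal E(G)$ be the group of entire matrix functions $X$ of exponential type with $X(0)=I$ and $X(\beta)\in G$ for real $\beta$. It contains every $X_U(t)$, and its elements satisfy $X(\bar\beta)^*=X(\beta)^{-1}$.

For a nonzero entire function $F$ of exponential type that is bounded on $\mathbb R$, put
$$h(F)=\limsup_{y\to+\infty}y^{-1}\log\|F(iy)\|.$$
We use three classical facts [18, Chapters 6, 7, 11], which pass from scalar to matrix functions.

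- Phragmén–Lindelöf: $\|F(\beta)\|\le e^{h(F)\operatorname{Im}\beta}\sup_{\mathbb R}\|F\|$ for $\operatorname{Im}\beta\ge0$.
- Ahlfors–Heins: the upper limit is a limit when $y$ avoids a set of finite logarithmic length.
- Bernstein: $\sup_{\mathbb R}\|F'\|$ is at most the type of $F$ times $\sup_{\mathbb R}\|F\|$.

All limits in $y$ below avoid finitely many such exceptional sets.

Applying these facts to exterior powers, we see that the singular values of $X(iy)$ are $e^{y\tau_j+o(y)}$, where $\tau_1+\dots+\tau_j=h(\wedge^jX)$. Write $\tau(X)=(\tau_1,\dots,\tau_n)$. The type of $X$ is at most the Euclidean norm $|\tau(X)|$.

The positive definite matrices, with the distance $\delta(P,Q)=\frac12|\log(P^{-1/2}QP^{-1/2})|$, form a CAT(0) space [19, II.10]. With $P_X=X(iy)^*X(iy)$, we obtain a right-invariant metric
$$d(X,Y)=|\tau(YX^{-1})|=\lim y^{-1}\delta(P_X,P_Y).$$

Let $\mathrm{sp}(U)$ list the eigenvalues of $iU$ in decreasing order, and let $\prec$ denote majorization. For decreasing vectors, summation by parts gives
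$$a\prec b\quad\Longrightarrow\quad |b-a|^2\le|b|^2-|a|^2.\tag{3.1}$$

**Lemma 3.1.**

*(a) $\mathrm{sp}(X'(0))\prec\tau(X)$ for $X\in\mathcal E(G)$, and $\tau(X_U(1))\prec\int_0^1\mathrm{sp}(U)\,dt$.*

*(b) Let $Y_t\in\mathcal E(G)$ satisfy $Y_0=I$ and $d(Y_s,Y_t)\le\int_s^t f$ with $f\in L^2$. Then $Y_t=X_U(t)$, where $U=\frac d{dt}Y_t'(0)$.*

*Proof:* Expand $\|\wedge^jX(iy)\|\le e^{y(\tau_1+\dots+\tau_j)}$ at $y=0$ to get the first relation. The second follows from Gronwall's inequality on $\wedge^j\mathbb C^n$. Both are equalities for $j=n$, since $\det X$ is an exponential.

For (b), put $\Gamma(t)=Y_t'(0)\in\mathfrak g$. By (a), $|\Gamma(t)-\Gamma(s)|\le d(Y_s,Y_t)$. For real $\beta$, Bernstein's inequality gives
$$\|Y_tY_s^{-1}-I-\beta(\Gamma(t)-\Gamma(s))\|\le\tfrac12\beta^2d(Y_s,Y_t)^2.$$
So $Y_t(\beta)$ is absolutely continuous and solves $\dot Y=\beta\dot\Gamma Y$. $\square$

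**Proposition 3.2.** *For $X\in\mathcal E(G)$ and $s\in[0,1]$, there is $Z_s\in\mathcal E(G)$ with $\delta(P_{Z_s},P_X^s)=o(y)$.*

*Proof:* See Appendix 8.1. $\square$

Thus $Z_s$ is a geodesic from $I$ to $X$. The comparison inequality for $\delta$ passes to the limit:
$$d(Y,Z_s)^2\le(1-s)d(Y,I)^2+s\,d(Y,X)^2-s(1-s)d(I,X)^2.$$
Hence $\mathcal E(G)$ is CAT(0), and its geodesics are unique. By Lemma 3.1, $d(I,X)$ is the least length $\int|U|$ of a control reaching $X$. In particular, $X(iy)$ lies in the complexification $G\exp(i\mathfrak g)$.

**Corollary 3.3.** *Let $U=x+v$ on an interval $[t_-,t_+]$ of length $\ell$, with $x$ constant, and put $\epsilon^2=\ell\int_{t_-}^{t_+}|v|^2$. Then $X_U(t)$ stays within $\epsilon/2$ of the constant-speed geodesic from $X_U(t_-)$ to $X_U(t_+)$, evaluated at the same time, and*
$$\big|\tau\big(X_U(t_+)X_U(t_-)^{-1}\big)-\ell\,\mathrm{sp}(x)\big|\le2\epsilon .$$

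*Proof:* The squared distance between the endpoints lies between $|\int U|^2$ and $\ell\int|U|^2$, which differ by at most $\epsilon^2$. The comparison inequality and Cauchy–Schwarz give the first claim. The second follows from (3.1), because $|\int v|\le\epsilon$ and $\mathrm{sp}$ is $1$-Lipschitz. $\square$

**Lemma 3.4.** *If $U$ is continuous and $\mathrm{sp}(U)$ is constant, then $X_U(t)$ is a constant-speed geodesic. Consequently, two such controls with the same endpoint coincide.*

*Proof:* Let $j$ be an index after which $\mathrm{sp}(U)$ drops strictly. The operator $H(t)$ induced by $iU(t)$ on $\wedge^j\mathbb C^n$ has a simple top eigenvalue $\mu$ with a continuous spectral projection $E(t)$. For small $\epsilon>0$, the operator $S=2E-I$ satisfies
$$SH+HS\ge2(\mu-\epsilon)S+2\epsilon I.$$
Replace $S$ by a smooth Hermitian approximation satisfying this with $\epsilon I$ as the last term. If $\dot w=yHw$ and $y\epsilon\ge\sup\|\dot S\|$, then $(w^*Sw)^{\cdot}\ge2y(\mu-\epsilon)w^*Sw$. Starting with $w^*Sw>0$, we obtain $h(\wedge^jX_U(1))\ge\mu$.

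The partial sums of $\tau$ are concave in $j$, so the same lower bound holds at the remaining indices. Lemma 3.1(a) now gives $\tau(X_U(1))=\mathrm{sp}(U)$. $\square$

### 3.2. Proof that (1) implies (2), (3) and (4)

Write $U=U_0+U_1+\dots+U_p$ according to the decomposition of $\mathfrak g$. Each corresponding factor of $G$ meets the product of the others in a finite set. By continuity in $\beta$, two controls therefore have the same endpoint exactly when all their components do.

For balanced $R$, completing the square gives
$$|U|_R^2=|V|_R^2+\sum_{j=1}^p|U_j|_{R_j}^2,\qquad V=U_0+L(U_1+\dots+U_p)\in\mathfrak z.$$
Here $L$ is linear, and $R_j^{-1}$ is the $\mathfrak g_j$ block of $R^{-1}$. The only constraint on $V$ is its integral. So (P) splits into a strictly convex problem for $V$ and one problem for each simple factor $G_j$.

Let $d_j$ be the least $R_j$-length metric on $\mathcal E(G_j)$. If $R_j$ is scalar, $d_j$ is a multiple of $d$. If $\mathfrak g_j\cong\mathfrak{su}(2)$, all $P_X$ lie in the hyperbolic $3$-space $\exp(i\mathfrak g_j)$. The rescaled limit $d$ is then $0$-hyperbolic and geodesic, so it is a real tree. The same holds for $d_j$, which is geodesic and bi-Lipschitz to $d$. In both cases $d_j$ is CAT(0).

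Since $|X'(0)-Y'(0)|_{R_j}\le d_j(X,Y)$, Lemma 3.1(b) identifies optimal controls with constant-speed geodesics. This proves (2).

For (3), work in one factor, with $U$ feasible and $U_*$ optimal. Move each $X_U(t)$ a fraction $s$ along the geodesic to $X_{U_*}(t)$. By convexity of the metric, the new curve has a feasible control with
$$|U^s|_{R_j}\le(1-s)|U|_{R_j}+s|U_*|_{R_j}.$$
As $s\to0$, the primitives of $U^s$ converge uniformly to that of $U$. With the bound above, this gives $U^s\to U$ in $L^2$. Since $J(U^s)\le(1-s)J(U)+sJ(U_*)$, a local minimizer is optimal.

For (4), an extremal is smooth, and the central component of (2.1) shows that $V$ is constant. Differentiating the other components gives $R_j\dot U_j=[U_j,M_j]$, where $M=\int_K\beta^2\mathrm{Ad}_X\lambda\,d\beta$. If $R_j$ is scalar, $\mathrm{sp}(U_j)$ is constant and Lemma 3.4 applies. If $\mathfrak g_j\cong\mathfrak{su}(2)$, then $|U_j|_{R_j}$ is constant, and a nonzero $U_j$ has constant spectrum after a change of time. By Lemma 3.4 it traces an arc of the tree, and so is optimal. $\square$

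## 4. A Pendulum Limit for Unbalanced Weights

In Sections 4 and 5, $R$ is not balanced.

### 4.1. Coupled roots and profiles

For a maximal abelian subalgebra $\mathfrak t$, choose root vectors $e_\gamma\in\mathfrak g_{\mathbb C}$ with $[x,e_\gamma]=i\gamma(x)e_\gamma$ for $x\in\mathfrak t$ and $\bar e_\gamma=e_{-\gamma}$. The bar and "c.c." denote conjugation with respect to $\mathfrak g$. We expand $v=v_{\mathfrak t}+\sum_\gamma v_\gamma e_\gamma$ and extend real forms bilinearly.

Let $\Pi$ be the $R$-orthogonal projection onto $\mathfrak t$, and put
$$q(v,v')=\langle(I-\Pi)v,R(I-\Pi)v'\rangle .$$

**Lemma 4.1.** *For some $\mathfrak t$, there are roots $\alpha_1\ne\pm\alpha_2$ with $q(e_{\alpha_1},\bar e_{\alpha_2})\neq0$.*

*Proof:* See Appendix 8.2. $\square$

Write $q_{jl}=q(e_{\alpha_j},\bar e_{\alpha_l})$, and rescale $e_{\alpha_1}$ so that $q_{12}=q_{21}=\frac12$.

Fix $x_0\in\mathfrak t$ such that the numbers $\gamma(x_0)$ are nonzero and distinct, and every element of $\mathfrak g$ with the spectrum of $x_0$ is regular. These conditions exclude finitely many proper subspaces of $\mathfrak t$. For the last one, diagonalize $\mathfrak t$ and exclude all coordinate permutations of the subspaces $\ker\gamma$.

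Put $\rho_\gamma=\gamma/\gamma(x_0)$ and $\vartheta=\rho_{\alpha_1}-\rho_{\alpha_2}\ne0$. Scale $x_0$ so that $\vartheta$ has norm one with respect to $|\cdot|_R$, and choose $\eta\in\mathfrak t$ with $\vartheta(\eta)=|\eta|_R=1$. Note that $\vartheta(x_0)=0$.

A *profile* is a pair $(g,\varphi)$ of smooth real functions on $[0,1]$ with $\varphi(0)=\varphi(1)$. It determines
$$z=g\big(e^{-i\varphi(0)}e_{\alpha_1}-e_{\alpha_2}\big),\qquad w_\omega=\dot\varphi\,\eta+(I-\Pi)(ze^{i\omega t}+\text{c.c.}).$$
A sequence of smooth controls $U^0_\omega=\omega x_0+v^0_\omega$, with $\omega\to\infty$, *has this profile* if $v^0_\omega-w_\omega\to0$ and $\dot v^0_\omega=O(\omega)$, both uniformly in $t$.

Define
$$\theta_U(t)=\int_0^t\vartheta(U_{\mathfrak t})\,ds,\qquad \hat J(U)=\tfrac12\int_0^1|U-\omega x_0|_R^2\,dt-(q_{11}+q_{22}-1)\int_0^1g^2dt .$$
On a feasible set, $\hat J-J$ is constant because $\int U$ is fixed. We will show that $\hat J$ converges to the pendulum action
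$$F(\theta)=\int_0^1\Big[\tfrac12\dot\theta^2+g^2\big(1-\cos(\theta-\varphi)\big)\Big]dt,\qquad\theta\in H_0^1(0,1).$$

### 4.2. Deformations that preserve the endpoint

The next lemma shifts different root components by different amounts of time, without changing the endpoint for any $\beta$.

**Lemma 4.2.** *Let $v:[0,1]\to\mathfrak g$ and $\zeta:[0,1]\to\mathfrak t$ be smooth, with $\zeta(0)=\zeta(1)=0$. Suppose $|v|,|\dot\zeta|\le M$ and $|\dot v|,|\ddot\zeta|\le M\omega$. For large $\omega$, the control $\omega x_0+v$ has exactly the same endpoint as a control*
$$\omega x_0+v_{\mathfrak t}(t)+\dot\zeta(t)+\sum_\gamma v_\gamma\Big(t+\frac{\rho_\gamma(\zeta(t))}{\omega}\Big)e_\gamma+O(\omega^{-1}).\tag{4.1}$$
*The threshold and the error are uniform for fixed $M$.*

*Proof:* Since $x_0$ is regular, the inverse function theorem gives $\omega x_0+v=\mathrm{Ad}_{k_0(t)}x(t)$, where $x(t)\in\mathfrak t$ and
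$$k_0=I+O(\omega^{-1}),\quad \dot k_0=O(1),\quad x=\omega x_0+v_{\mathfrak t}+O(\omega^{-1}),\quad\dot x=O(\omega).$$
For $s\in[0,1]$, define $C(t,s)$ on $\mathfrak g$ by $C|_{\mathfrak t}=0$ and $Ce_\gamma=c_\gamma e_\gamma$, where
$$c_\gamma=\frac{\gamma(\zeta)}{\gamma(x+s\dot\zeta)}=\frac{\rho_\gamma(\zeta)}\omega+O(\omega^{-2}),\qquad\partial_tc_\gamma=O(\omega^{-1}).$$
Consider the semilinear hyperbolic system
$$\partial_sp=\partial_t(Cp)+[p,Cp],\qquad p(t,0)=k_0^{-1}\dot k_0.\tag{4.2}$$
Its principal part is diagonal. Its characteristics stay in $[0,1]$, because $c_\gamma$ vanishes at both ends. Along them, the components of $p$ have derivatives $O(\omega^{-1})(|p|+|p|^2)$. Picard iteration therefore gives a smooth solution $p=O(1)$ on $[0,1]^2$.

Solve $\partial_sk=k\,(Cp)$ with $k(t,0)=k_0(t)$. Then $k^{-1}\partial_tk=p$, since both sides solve the same linear equation in $s$. Set
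$$U=\mathrm{Ad}_k(x+s\dot\zeta),\qquad V=\mathrm{Ad}_k\zeta .$$
These commute, and the identity $[Cp,x+s\dot\zeta]=[p,\zeta]$ gives $\partial_sU=\partial_tV$. Hence $Z=\partial_sX_U-\beta VX_U$ solves $\dot Z=\beta UZ$ with $Z(0)=0$. Since $V(1,s)=0$, the endpoint is independent of $s$.

Finally, write $k=e^\psi$. Then $\psi=O(\omega^{-1})$, $\partial_t\psi=O(1)$ and $\partial_s\psi=C\partial_t\psi+O(\omega^{-2})$. Integrating along characteristics,
$$\psi_\gamma(t,1)=\psi_\gamma\big(t+\rho_\gamma(\zeta(t))/\omega,\,0\big)+O(\omega^{-2}).$$
Since $U=x+s\dot\zeta+\omega[\psi,x_0]+O(\omega^{-1})$, comparing $s=0$ with $s=1$ gives (4.1). $\square$

### 4.3. Convergence of the constrained problems

**Theorem 4.3.** *Let $U^0_\omega$ have profile $(g,\varphi)$, and consider (P) with the targets $X_{U_\omega^0}(1)$.*

*(a) For every smooth $\theta\in H_0^1$, there are feasible $U_\omega$ with $\theta_{U_\omega}\to\theta$ uniformly and $\hat J(U_\omega)\to F(\theta)$.*

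*(b) If $U_\omega$ is feasible and $\hat J(U_\omega)$ is bounded, then along a subsequence $\theta_{U_\omega}\to\theta\in H_0^1$ uniformly and $\liminf\hat J(U_\omega)\ge F(\theta)$.*

*Proof:* Put $\xi_0=(\varphi-\varphi(0))\eta$. For $\xi:[0,1]\to\mathfrak t$, let $z_\xi=\sum_\gamma e^{i\rho_\gamma(\xi-\xi_0)}z_\gamma e_\gamma$. Then
$$q(z_\xi,\bar z_\xi)=g^2\big(q_{11}+q_{22}-\cos(\vartheta(\xi)-\varphi)\big).\tag{4.3}$$

(a) Take $\xi=\theta\eta$ and $f=\Pi\big((z-z_\xi)e^{i\omega t}+\text{c.c.}\big)$. Apply Lemma 4.2 to $v_\omega^0$ with
$$\zeta(t)=\xi(t)-\xi_0(t)+\int_0^tf-t\int_0^1f .$$
The two integrals are $O(\omega^{-1})$. We obtain the feasible control
$$U_\omega=\omega x_0+\dot\xi+(I-\Pi)(z_\xi e^{i\omega t}+\text{c.c.})+o(1).$$
The claim follows from the Riemann–Lebesgue lemma and (4.3).

(b) Write $U_\omega=\omega x_0+v_\omega$, with $v_\omega$ bounded in $L^2$. Pass to a subsequence along which $e^{-i\nu\omega t}v_\omega$ converges weakly to some $v^{[\nu]}$, for $\nu=0$ and for all ratios $\nu=\gamma'(x_0)/\gamma(x_0)$. We identify these limits by evaluating the endpoint constraint at suitable $\beta$.

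First take $\beta=\kappa/\omega$ with $\kappa$ real. Variation of constants gives
$$e^{-\kappa x_0}X_{U_\omega}(1,\kappa/\omega)=I+\frac\kappa\omega\int_0^1e^{-\kappa t\,\mathrm{ad}\,x_0}v_\omega\,dt+O(\omega^{-2}).$$
The same expansion holds for $U^0_\omega$, so $\int_0^1e^{-\kappa t\,\mathrm{ad}\,x_0}(v^{[0]}-\dot\xi_0)\,dt=0$ for all $\kappa$. By uniqueness of the Fourier transform, $v^{[0]}=\dot\xi$ for some $\xi\in H^1_0((0,1);\mathfrak t)$. In particular, $\theta_{U_\omega}\to\theta=\vartheta(\xi)$ uniformly.

Next fix a root $\gamma$, put $\beta_\gamma=1/\gamma(x_0)$, and take $\beta=\beta_\gamma+\kappa/\omega$. The functions $e^{-\beta_\gamma\omega tx_0}X_{U_\omega}(t,\beta)$ converge to the solution of
$$\dot Y=(\kappa x_0+\beta_\gamma Q)Y,\quad Y(0)=I,\qquad Q=\dot\xi+\sum_{\gamma'}v_{\gamma'}^{[\gamma'(x_0)/\gamma(x_0)]}e_{\gamma'} .$$
For $U^0_\omega$, the corresponding limit $Y^0$ has coefficient $Q^0=\dot\xi_0+(z_\gamma e_\gamma+\text{c.c.})$. Feasibility gives $Y(1,\kappa)=Y^0(1,\kappa)$ for all real $\kappa$.

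Now $Y(t,0)^{-1}Y(t,\kappa)$ is the ensemble trajectory, with parameter $\kappa$, of the control $\mathrm{Ad}_{Y(t,0)^{-1}}x_0$. This control is continuous and has constant spectrum. By Lemma 3.4 it coincides with its analog for $Y^0$. Thus $D(t)=Y(t,0)Y^0(t,0)^{-1}$ commutes with $x_0$ and lies in the torus $\exp\mathfrak t$.

We have $\beta_\gamma Q=\dot DD^{-1}+\beta_\gamma\mathrm{Ad}_DQ^0$. The $\mathfrak t$ component gives $D=e^{\beta_\gamma(\xi-\xi_0)}$, and the $\gamma$ component then gives $v^{[1]}_\gamma=(z_\xi)_\gamma$. As $\gamma$ was arbitrary, $v^{[1]}-z_\xi$ takes values in $\mathfrak t_{\mathbb C}$.

Expanding $\int|v_\omega-v^{[0]}-(v^{[1]}e^{i\omega t}+\text{c.c.})|_R^2\ge0$ now yields
$$\liminf\tfrac12\int|v_\omega|_R^2\ \ge\ \tfrac12\int|\dot\xi|_R^2+\int q(z_\xi,\bar z_\xi).$$
The claim follows from (4.3) and $|\dot\xi|_R\ge|\dot\theta|$. $\square$

## 5. Multiple Optima and Nonoptimal Extremals

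### 5.1. Contact between feasible trajectories

Theorem 4.3 gives nearly equal energies. To obtain exactly equal ones we will tune parameters, which requires the minimum energy to depend continuously on them. Weak compactness gives only lower semicontinuity. The following lemma supplies the rest.

**Lemma 5.1.** *Let $U=\omega x_0+v$ and $U^0=\omega x_0+v^0$ have the same endpoint, with $\|v\|_{L^2},\|v^0\|_{L^2}\le M$. Suppose $v^0(t)\in\mathfrak t$ on an interval $\mathcal I$. If $\omega$ is large, depending on $M$ and $|\mathcal I|$, then for some $t_*\in\mathcal I$,*
$$X_U(t_*,\beta)X_{U^0}(t_*,\beta)^{-1}\in\exp\mathfrak t\qquad\text{for all real }\beta .$$

*Proof:* Put $D(t)=X_U(t)X_{U^0}(t)^{-1}$, $\Xi(t)=D(t)x_0D(t)^{-1}$ and $h(t)=h(\Xi(t))$. Corollary 3.3 on $[0,1]$ gives $|\tau(D(t))|\le M$, so $h(t)\le2M$. On $\mathcal I$ we have $\dot\Xi=\beta[U,\Xi]$.

By the Hardy–Littlewood maximal inequality, some $t_*$ in the middle third of $\mathcal I$ satisfies $\int_{|t-t_*|\le L}|v|^2\le M_1^2L$ for all $L>0$. Here $M_1$ depends only on $M$ and $|\mathcal I|$. We claim that, for some $c>0$ depending only on $x_0$, all large $\omega$ and all $L\le|\mathcal I|/8$,
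$$h<c\omega L\ \text{ on }[t_*-2L,t_*+2L]\quad\Longrightarrow\quad h\le2M_1L\ \text{ on }[t_*-L,t_*+L].\tag{5.1}$$

Fix $|t-t_*|\le L$ and put $t_\pm=t\pm L$. At $\beta=iy$, write $X_U(t_+)X_U(t_-)^{-1}=ke^{2H}$ with $k\in G$ and $H\in i\mathfrak g$. Corollary 3.3 applies with $\epsilon\le2M_1L$ and has two consequences.

First, the spectrum of $H/(\omega Ly)$ is within $2M_1/\omega+o(1)$ of $\mathrm{sp}(x_0)$. By the choice of $x_0$ and compactness, $H$ is regular and its root values have modulus at least $c\omega Ly$. Second,
$$X_U(t)=Ee^HX_U(t_-),\qquad\log\|E^{\pm1}\|\le M_1Ly+o(y).$$

Let $\Xi_0=e^H\Xi(t_-)e^{-H}$. The Frobenius norms of $e^{\pm\mathrm{ad}H}\Xi_0$ equal those of $\Xi(t_\pm)$. Under the hypothesis of (5.1), every root component of $\Xi_0$, relative to the Cartan subalgebra containing $H$, therefore tends to zero. The remaining component is a normal matrix, and $\Xi_0$ is similar to $x_0$. So $\Xi_0$ stays bounded, for otherwise $\Xi_0/\|\Xi_0\|$ would have a nonzero limit that is both normal and nilpotent. Since $\Xi(t)=E\Xi_0E^{-1}$, (5.1) follows.

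For large $\omega$, the hypothesis of (5.1) holds at $L=|\mathcal I|/8$, and its conclusion at $L$ implies its hypothesis at $L/2$. Hence $h(t_*)\le0$. As $\Xi(\bar\beta)^*=-\Xi(\beta)$, the entire function $\Xi(t_*)$ is bounded, and so equals $x_0$. Thus $D(t_*,\beta)$ centralizes the regular element $x_0$. $\square$

### 5.2. Many optimal controls and many local minimizers

**The profiles.** Put $t_j=j/(2N)$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$, and for large $A$ let
$$g(t)=A\sum_{j=1}^{2N-1}\chi\big(A(t-t_j)\big).$$
For $a\in[-1,1]^N$, choose a smooth $\varphi_a$, affine in $a$, that vanishes at $0$ and $1$. We require $\varphi_a=\pi+a_i$ on the bump at $t_{2i-1}$ and $\varphi_a=0$ on the even bumps. Let $X_{\omega,a}$ be the endpoint of $\omega x_0+w_\omega$ for the profile $(g,\varphi_a)$.

We record two estimates, uniform in $a$.

- If $F(\theta)$ stays bounded as $A\to\infty$, then $\theta(t_j)$ is within $O(A^{-1/2})$ of $\varphi_a(t_j)+2\pi\mathbb Z$. This follows from the $H^1$ bound, since each bump of $g^2$ has mass $A$ and width $2/A$.
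- If $\theta$ is piecewise linear with bounded nodal values in these cosets, then the potential term of $F$ is $O(1/A)$.

Put $\Delta_i(\theta)=\theta(t_{2i-1})-\theta(t_{2i-2})$. An increment $\Delta$ between adjacent nodes costs kinetic energy at least $N\Delta^2$. For nodal values in the cosets, the two increments adjacent to $t_{2i-1}$ have modulus at least $\pi-|a_i|$, and all these bounds can be attained together. So every minimizer of $F$ has $|\Delta_i|=\pi-|a_i|+o(1)$, with $\Delta_i$ close to $\pi+a_i+2\pi\mathbb Z$.

Fix $A$ so large that every minimizer satisfies
$$|\Delta_i|>2,\qquad\text{and}\qquad a_i\Delta_i<0\ \text{ whenever }a_i=\pm1.\tag{5.2}$$

For large $\omega$ and all $a$, (5.2) also holds for $\theta_U$, for every optimal control $U$ of $X_{\omega,a}$. Otherwise, take counterexamples with $\omega\to\infty$ and $a$ convergent. Their reference controls have the limiting profile. By Theorem 4.3, a subsequence of the $\theta_U$ converges uniformly to a minimizer of $F$, which contradicts (5.2).

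**Continuity in $a$.** An optimal control $U$ for $X_{\omega,a}$ has $\|U-\omega x_0\|_{L^2}$ bounded independently of $\omega$ and $a$. Fix $\omega$ so large that Lemma 5.1 applies in each of the $2N$ gaps outside the bumps. It gives one contact time in each gap.

Changing $a$ to $a'$ multiplies the reference propagator across the $j$th gap by $e^{\beta\delta_j\eta}$, where $|\delta_j|\le|a-a'|$. Insert into $U$, at the $j$th contact time, a segment with this propagator. The factors $D(t_*)$ commute with the inserted segments and cancel, so the new control reaches $X_{\omega,a'}$. Its length exceeds that of $U$ by $\sum|\delta_j|$. Exchanging $a$ and $a'$ shows that the least length is Lipschitz in $a$. Hence the minimum energy is continuous.

**Optimal controls.** For $\sigma\in\{\pm1\}^N$, let $\mathcal C_\sigma$ be the set of $a$ for which some optimal control satisfies $\sigma_i\Delta_i(\theta_U)\ge2$ for all $i$. These sets are closed, by weak compactness and the continuity just proved. By (5.2), they cover $[-1,1]^N$, and none meets two opposite faces.

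Lebesgue's covering theorem [20, Chapter IV] states that every finite closed cover of the cube with this property has a point lying in $N+1$ of the sets. At such a point, $X_{\omega,a}$ has $N+1$ optimal controls with distinct sign patterns.

**Local minimizers.** Take $a_i=2^{-i}$. For $\sigma\in\{\pm1\}^N$, let $\mathcal B_\sigma$ be the set of $\theta$ with
$$|\theta(t_{2i-1})-a_i-\sigma_i\pi|\le1,\qquad|\theta(t_{2i})|\le1\qquad(1\le i\le N).$$
By the two estimates above, for large $A$ every minimizer of $F$ on $\mathcal B_\sigma$ satisfies these inequalities strictly. The minimum is $2N\sum_i(\pi+\sigma_ia_i)^2+o(1)$, and these $2^N$ values are distinct.

Now minimize $J$ over the feasible controls with $\theta_U\in\mathcal B_\sigma$. This set is weakly closed and, by Theorem 4.3(a), nonempty for large $\omega$. By Theorem 4.3, the minimum of $\hat J$ on it tends to that of $F$ on $\mathcal B_\sigma$, and the minimizers eventually satisfy the inequalities strictly. They are therefore local minimizers of (P), with $2^N$ distinct energies.

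This proves the multiplicity claims and shows that (2) and (3) fail.

### 5.3. An extremal that is not optimal

Take $\varphi\equiv\pi$ and a constant $g>\pi$, so that $z=-g(e_{\alpha_1}+e_{\alpha_2})$. Any sequence with this profile has $\hat J(U^0_\omega)\to F(0)$. For small $\epsilon\ne0$,
$$F(\epsilon\sin\pi t)=F(0)+\tfrac14\epsilon^2(\pi^2-g^2)+O(\epsilon^4)<F(0).$$
By Theorem 4.3(a), $U^0_\omega$ is not optimal for large $\omega$. It remains to find extremals with this profile.

**Point costates.** The vector $R(I-\Pi)z$ is orthogonal to $\mathfrak t$, so it equals $\sum_\gamma m_\gamma e_\gamma$. Since $m_\gamma\langle e_\gamma,\bar e_\gamma\rangle=q(z,\bar e_\gamma)$, both $m_{\alpha_1}$ and $m_{\alpha_2}$ are real. Put $\mu_\gamma=m_\gamma e_\gamma+\text{c.c.}$, and let $U=\omega x_0+v$ solve the closed-loop system
$$RU(t)=\omega Rx_0+\sum_\gamma\mathrm{Ad}_{X_U(t,\beta_\gamma)}\mu_\gamma.\tag{5.3}$$
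Then $v=O(1)$ and $\dot v=O(\omega)$.

Let $O_\gamma(t)=e^{\beta_\gamma\omega t\,\mathrm{ad}\,x_0}$ and $n_\gamma=O_\gamma^{-1}\mathrm{Ad}_{X_U(t,\beta_\gamma)}\mu_\gamma$. These satisfy
$$\dot n_\gamma=\beta_\gamma[O_\gamma^{-1}v,n_\gamma],\qquad v=R^{-1}\sum_\gamma O_\gamma n_\gamma,\qquad n_\gamma(0)=\mu_\gamma.$$
The $n_\gamma$ are uniformly Lipschitz. By the Riemann–Lebesgue lemma, every limit solves the polynomial system obtained by averaging out the oscillations.

At $n=\mu$ we have $v=w_\omega$, so the averaged right-hand side is
$$\beta_\gamma\,[z_\gamma e_\gamma+\text{c.c.},\ m_\gamma e_\gamma+\text{c.c.}].$$
This vanishes because $z_\gamma\bar m_\gamma$ is real for every $\gamma$. By uniqueness for the averaged system, $n_\gamma\to\mu_\gamma$ uniformly. Thus $U$ has the required profile.

**Costates in $L^2(K)$.** The right side of (5.3) consists of point evaluations at the $\beta_\gamma$ and at $0$. We approximate each by an integral over $K$.

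Choose an interval $K'\subset K$ away from zero. Let $\kappa_r$ be the reproducing kernel, at a given point $\beta_0$, of the polynomials of degree at most $r$ in $L^2(K')$. Its norm grows at most exponentially in $r$. The Taylor remainders of entire functions with $|f(\beta)|\le e^{S|\beta|}$ decay factorially on bounded sets. For each $S$ we therefore have $\int_{K'}\kappa_rf\to f(\beta_0)$, uniformly over these functions.

Fix $\omega$, and replace each evaluation in (5.3) by such an integral. The result has the form (2.1) with $\lambda\in L^2(K;\mathfrak g)$. It defines a smooth extremal $U_r$, through a differential equation in $C(K;\mathbb C^{n\times n})$ whose solutions remain unitary.

As long as $|U_r|\le\sup|U|+1$, this control satisfies (5.3) with an error tending uniformly to zero. Gronwall's inequality gives $U_r\to U$ uniformly on $[0,1]$. Differentiating (2.1) and (5.3) gives $\dot U_r\to\dot U$ in the same way. Taking $r=r(\omega)$ large, we obtain extremals with profile $(g,\pi)$.

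Thus (4) fails, and the proof of Theorem 2.2 is complete. $\square$

## 6. Examples

**Example 1 (Two Spins with a Coupled Cost).** Let $\mathfrak g=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$ and
$$|U|_R^2=|U_1|^2+|U_2|^2+2\epsilon\langle U_1,U_2\rangle,\qquad0<\epsilon<1.$$
Give both spins the target $e^{\beta b}e^{\beta a}$, with $a,b$ orthonormal. The top spectral projections of $ia$ and $ib$ have nonzero product, so this target has distance $2$ from $I$. Every feasible control with $U_1=U_2$ therefore has $J\ge4+4\epsilon$.

For $r<\frac12$, let the first spin use $a/r$ until time $r$ and $b/(1-r)$ afterwards. Let the second do the same with $r$ replaced by $1-r$. This control is feasible, with
$$J=\frac1{r(1-r)}+\frac{2\epsilon}{1-r},$$
which is less than $4+4\epsilon$ for $r$ slightly below $\frac12$. No optimal control is symmetric, so exchanging the spins produces a second optimum.

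**Example 2 (Noncompact Lie Algebras).** Problem (P) makes sense for any real matrix Lie algebra. Suppose $\mathfrak g$ is not the direct sum of an abelian algebra and a compact semisimple one. Then uniqueness fails for every weight.

Indeed, $\mathfrak g$ has a nonabelian solvable subalgebra. Otherwise its radical $\mathfrak r$ would be central, since each $\mathfrak r+\mathbb Rx$ is solvable, and its simple factors would be compact, since none could contain $\mathfrak{sl}_2(\mathbb R)$. A minimal such subalgebra has an abelian derived algebra. Choose noncommuting $a,b$ in it, and put $C(\beta)=e^{\beta a}e^{\beta b}e^{-\beta a}e^{-\beta b}$. The values of $C$ commute, so
$$X_f(\beta)=C(\beta)C(-\beta)=I+2\beta^2[a,b]+O(\beta^3)$$
is reachable, even and nonconstant. If $U$ is optimal for it, then so is $-U\ne U$.

## 7. Conclusion

For driftless, fully actuated, amplitude-dispersed ensembles on compact connected groups, we have identified all weights for which the fixed-endpoint minimum-energy problem has a unique solution at every reachable target. The same weights are exactly those for which local minimality, or the normal maximum principle, guarantees global optimality. For every other weight, no bound on the number of optimal controls holds uniformly in the target. Guarantees of the kind sought in [1] therefore require, for such weights, restrictions on the target or the iterates, whatever the size of $R$. We do not claim that our targets satisfy the hypotheses of [1], and the classification does not cover drift or underactuation.

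## 8. Appendix

### 8.1. Proof of Proposition 3.2

Write $P\approx Q$ if $\delta(P,Q)=o(y)$, that is, if $e^{-o(y)}Q\le P\le e^{o(y)}Q$. Let $\mathcal E=\mathcal E(U(n))$. We build the fractional power from sums and parallel sums, as in the theory of operator means [21].

**Sums.** For $X,Y\in\mathcal E$, we construct $Z=X\vee Y\in\mathcal E$ with $P_Z\approx P_X+P_Y$. After multiplying by a scalar exponential, assume $X$ and $Y$ are bounded in the upper half-plane. Let $H^2$ be the Hardy space of row vectors there.

The closure of $H^2X+H^2Y$ is invariant under multiplication by $e^{it\beta}$ for $t\ge0$, and it contains $e^{ic\beta}H^2$ for large $c$. By the Beurling–Lax theorem [22], it equals $H^2Z$ for a bounded analytic square matrix $Z$ with unitary boundary values. The function $e^{ic\beta}Z^{-1}$ multiplies $H^2$ into itself, so it too is bounded and analytic. Hence $Z$ has Fourier spectrum in $[0,c]$ and is entire of exponential type. Normalize it so that $Z(0)=I$.

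Let $W$ be the $2n\times n$ matrix with blocks $XZ^{-1}$ and $YZ^{-1}$. It is bounded in the upper half-plane, and right multiplication by $W$ has dense range in $H^2$. At $iy$ we have $P_X+P_Y=Z^*W^*WZ$. By the Cauchy–Binet formula, it suffices to find an $n\times n$ minor of $W$ with $h=0$.

Suppose instead that all these minors are $O(e^{-\epsilon\operatorname{Im}\beta})$. Choose matrices $F_l$ with entries in $H^2\cap H^\infty$ such that $F_lW\to(\beta+i)^{-1}I$ in $H^2$. Each $f_l=e^{-i\epsilon\beta}\det(F_lW)$ is bounded and analytic, and the integrals $\int_{\mathbb R}|f_l|^{2/n}$ are uniformly bounded. Subharmonicity gives $|f_l(iy)|^{2/n}\le C/y$. In the limit, $e^{\epsilon y}(1+y)^{-n}\le(C/y)^{n/2}$, which is false for large $y$.

**Powers.** For $X^\sharp=(X^T)^{-1}$ we have $P_{X^\sharp}=\overline{P_X}^{\,-1}$, with entrywise conjugation. Hence $X\wedge Y=(X^\sharp\vee Y^\sharp)^\sharp$ satisfies $P_{X\wedge Y}\approx(P_X^{-1}+P_Y^{-1})^{-1}$. With $\tau=\tau(X)$, set
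$$Z_s=\bigvee_{l=1}^n\Big(e^{-is\tau_l\beta}I\ \wedge\ e^{i(1-s)\tau_l\beta}X\Big).$$
Up to $\approx$, the matrix $P_{Z_s}$ is a function of $P_X$. Its $j$th eigenvalue is $e^{2y\nu_j+o(y)}$, where
$$\nu_j=\max_l\min\{s\tau_l,\ \tau_j-(1-s)\tau_l\}=s\tau_j.$$
Thus $P_{Z_s}\approx P_X^s$.

**Values in $G$.** Every closed subgroup of $U(n)$ is the stabilizer of a vector $w$ in some finite-dimensional unitary representation $\varrho$ [23, Chapter 0, §5]. Take such a pair for $G$, and extend $\varrho$ to a rational representation of $GL_n(\mathbb C)$. Then $X(\beta)$ fixes $w$ for all complex $\beta$. So do $P_X=X(-iy)^{-1}X(iy)$ and its real powers.

We have $Z_s(iy)=EP_X^{s/2}$ and $Z_s(-iy)=(E^*)^{-1}P_X^{-s/2}$, with $\log\|E^{\pm1}\|=o(y)$. Thus $\varrho(Z_s(\beta))w$ is of exponential type, is bounded on $\mathbb R$, and has zero growth in both half-planes. It is therefore constant, and $Z_s\in\mathcal E(G)$. $\square$

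### 8.2. Proof of Lemma 4.1

Suppose $q(e_\gamma,e_{\gamma'})=0$ for every $\mathfrak t$ and all $\gamma'\ne\pm\gamma$. We show that $R$ is balanced.

On $\mathfrak t^\perp$, the form $q$ is a Schur complement of $R$, and its inverse is the restriction of $b=\langle\cdot,R^{-1}\cdot\rangle$. Since $q$ is block diagonal in the real root planes, so is $b$:
$$b(e_\gamma,e_{\gamma'})=0\qquad\text{for every }\mathfrak t\text{ and all }\gamma'\ne\pm\gamma.\tag{8.1}$$
Tori can be chosen independently in the simple ideals, and their root planes span those ideals. Hence distinct simple ideals are $b$-orthogonal.

Now work in a simple ideal of rank at least two. The complex symmetric forms satisfying (8.1) make up a $G$-invariant vector space. This space is therefore closed under
$$b\mapsto b_x=b([x,\cdot],\cdot)+b(\cdot,[x,\cdot]),\qquad x\in\mathfrak g_{\mathbb C}.$$
Evaluate $b_{e_{-\gamma'}}$ at $(e_{\gamma'},e_\gamma)$, with $\gamma'\neq\pm\gamma$. Its second term vanishes by (8.1), since $\gamma-\gamma'\ne\pm\gamma'$. Hence $b([e_{-\gamma'},e_{\gamma'}],e_\gamma)=0$.

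The roots other than $\pm\gamma$ span the dual of the Cartan subalgebra. Indeed, one of them is not orthogonal to $\gamma$, and it differs from its reflection in $\gamma$ by a nonzero multiple of $\gamma$. So $b(\mathfrak t,e_\gamma)=0$ for every form in the space. Applying this to $b_{e_\gamma}$ gives $b(e_\gamma,e_\gamma)=0$.

Thus $b$ is invariant under every maximal torus, and hence under the whole group. It is a multiple of $\langle\cdot,\cdot\rangle$ on this ideal, so $R$ is balanced. $\square$
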